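# Fast Walks in Temporal Networks: A Tight Max-Flow Min-Cut Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal walk is *fast* if its lifespan, the time from departure to arrival, is at most $h$. We compare the number of temporal edges that must be removed to destroy all fast $s$-$z$-walks with the maximum fractional flow on these walks. We show that the worst-case ratio is $\Theta(\log\log h)$. The proof yields a randomized $O(\log\log h)$-approximation for the cut. Under the Unique Games Conjecture, this is optimal up to a constant factor for every large fixed $h$.

The same bounds, with $k$ in place of $h$, hold for the directed problems Skew Multicut and Linear $k$-Cut, where the best previous ratio that we know of is $O(\log k)$. If the fractional flow is replaced by temporally edge disjoint fast walks, we place the ratio between $\Omega(\log\log h)$ and $O(\log h)$. As an application, we approximate the number of trains saved in lifespan-constrained schedule completion within $O(\log h)$.

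## 1 Introduction

A railway connection is of little use if it takes longer than a crew may work. Döring, Mohrin, and Skretas (2026) study such limits in the Temporally Edge Disjoint Schedule Completion (TEDSC) problem, in which few temporal walks must cover a set of time-stamped demands. Without limits, their problem is a flow problem. It becomes NP-hard when they bound either the *length* of each walk or its *lifespan*. On some restricted networks, they find that the lifespan variant is the easier one.

We ask how much of flow theory survives a lifespan bound. For a length bound, little survives: already in static graphs, the minimum cut can exceed the maximum flow by a factor of order $n^{2/3}$ (Baier et al. 2010). The lifespan of a walk, however, depends only on its two ends, and this turns out to help a great deal.

We call a temporal walk *fast* if its lifespan is at most $h$, and we study the following problem.

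> **Lifespan-Bounded Cut ($\tau$-Cut)**
>
> *Input:* Directed temporal graph $\mathcal G$, distinct vertices $s,z$, integer $h\ge1$.
>
> *Problem:* Find a smallest set of temporal edges that meets every fast $s$-$z$-walk.

Removing a temporal edge cancels one edge at one time step. We write $\mathrm{cut}$ for the optimum and $\mathrm{pack}$ for the maximum number of temporally edge disjoint fast $s$-$z$-walks. We write $\mathrm{flow}$ for the maximum total weight that can be placed on fast $s$-$z$-walks so that every temporal edge carries weight at most $1$. Then $\mathrm{pack}\le\mathrm{flow}\le\mathrm{cut}$.

The later a walk departs, the later it may arrive. This makes $\tau$-Cut a special case of Skew Multicut, in which sources $s_1,\dots,s_k$ and sinks $z_1,\dots,z_k$ of a directed graph are given and each $s_i$ must be separated from all $z_j$ with $j\le i$. An equivalent formulation is known as Linear $k$-Cut. We prove our bounds for these problems as well.

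Section 2 fixes notation, and Section 3 translates between the temporal and the static problem. Section 4 contains the algorithm and Section 5 the lower bounds. Section 6 treats disjoint walks and schedule completion, and Section 7 lists open questions.

### 1.1 Our Contribution

Our first result rounds the standard linear programming relaxation. We give every vertex a label and cut the edges on which the label decreases. The labeling makes one random choice for each of the logarithmically many dyadic scales, and it loses only the logarithm of the number of scales.

**Result 1.** *Every $\tau$-Cut instance satisfies $\mathrm{cut}\le O(\log\log h)\cdot\mathrm{flow}$. There are randomized polynomial-time approximation algorithms with ratio $O(\log\log h)$ for $\tau$-Cut and ratio $O(\log\log k)$ for Skew Multicut and Linear $k$-Cut.*

An explicit construction shows that this loss is necessary.

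**Result 2.** *For every large $h$, some $\tau$-Cut instance satisfies $\mathrm{cut}\ge\Omega(\log\log h)\cdot\mathrm{flow}>0$. The flow-cut gap of Skew Multicut and Linear $k$-Cut is $\Omega(\log\log k)$.*

We then turn the construction into a reduction.

**Result 3.** *Assume the Unique Games Conjecture. There is a constant $c>0$ such that, for all large fixed $h$ and $k$, it is NP-hard to approximate $\tau$-Cut within $c\log\log h$, and to approximate Skew Multicut or Linear $k$-Cut within $c\log\log k$.*

Finally, we consider integral routings. Here a known halving argument suffices for an upper bound, but this bound does not match Result 2.

**Result 4.** *Every $\tau$-Cut instance satisfies $\mathrm{cut}\le O(\log h)\cdot\mathrm{pack}$. In lifespan-constrained TEDSC, the number of walks saved compared with one walk per demand can be approximated within $O(\log h)$ in polynomial time.*

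| | $\tau$-Cut | Skew Multicut |
|---|---|---|
| Worst case of cut/flow | $\Theta(\log\log h)$ | $\Theta(\log\log k)$ |
| Approximability, assuming UGC | $\Theta(\log\log h)$ | $\Theta(\log\log k)$ |
| Worst case of cut/pack | $\Omega(\log\log h)$, $O(\log h)$ | $\Omega(\log\log k)$, $O(\log k)$ |

*Table 1: The bounds proved in this paper. The last row assumes integer capacities.*

### 1.2 Related work

Without a lifespan bound, Menger's theorem holds for temporal edges (Berman 1996), although its vertex version fails (Kempe, Kleinberg, and Kumar 2002). Harutyunyan, Koupayi, and Pankratov (2023) study separators for fast walks. They delete a vertex at all time steps at once, which leads to a different problem.

Skew separators are the central tool in the FPT algorithm for Directed Feedback Vertex Set by Chen et al. (2008). Erbacher et al. (2014) introduce Linear $k$-Cut for an application in network security. Repeatedly halving the terminal set gives an $O(\log k)$-approximation (see Erbacher et al. 2014; Bérczi et al. 2020). For three terminals, Bérczi et al. (2020) obtain the ratio $\sqrt2$, which is tight under the Unique Games Conjecture. For general $k$, we know of no earlier $o(\log k)$-approximation and no earlier super-constant lower bound. Marx and Wollan (2015) show that the corresponding disjoint paths problem is W[1]-hard.

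We use three ideas from other work.

- Our random radii follow a truncated exponential distribution, as in the decompositions of Bartal (1996).
- Our labeling must choose an interior point of an ordered data set in a stable way. This task arises in differential privacy (Bun et al. 2015) and in replicable learning (Impagliazzo et al. 2022), and we borrow from there the idea of first choosing a scale. Our choice must also be monotone in the data.
- Chekuri and Madan (2017) and Lee (2017) convert flow-cut gaps into Unique Games hardness. Since we need acyclic instances of bounded depth, we give a short direct reduction from a theorem of Svensson (2013).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$ unless written $\ln$. All graphs are directed.

### 2.1 Temporal Graphs

A *temporal graph* is given by a list of *temporal edges* $(u,v,t)$ with $t\in\mathbb N^+$. Such an edge leaves $u$ at time $t$ and reaches $v$ at time $t+1$. A *temporal walk* is a sequence of temporal edges with strictly increasing times, in which each edge starts where the previous one ends. If its first and last edges have times $t$ and $t'$, its *lifespan* is $t'+1-t$. Walks are *temporally edge disjoint* (TED) if no temporal edge belongs to two of them.

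The *static expansion* has a copy $v_t$ of a vertex $v$ for each time $t$ at which an edge leaves or reaches $v$. Each temporal edge $(u,v,t)$ gives a *moving edge* $(u_t,v_{t+1})$. Consecutive copies of a vertex are joined by *waiting edges*.

### 2.2 Unique Games

We use the Unique Games Conjecture (UGC) of Khot (2002) only through the following form of Svensson's theorem on DAG Vertex Deletion.

**Proposition 2.1** (Svensson 2013). *Assume UGC. For every integer $M\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a DAG $\Gamma$ on $n$ vertices.*

- *YES: Some set of at most $(1/M+\varepsilon)n$ vertices meets every path with $M$ vertices.*
- *NO: Every set of at least $\varepsilon n$ vertices contains a path with $M$ vertices.*

## 3 The Skew Multicut Problem

**Definition 3.1** (Skew network). A *skew network* is a graph $H$ with edge capacities $c(e)\in\mathbb Q_{\ge0}\cup\{\infty\}$, a set of sources, and a set of sinks. Every source and every sink has an integer *rank*. A path from a source of rank $i$ to a sink of rank $j$ is *descending* if $j\le i$. A *cut* is a set of edges that meets every descending path.

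We always assume that a cut of finite capacity exists.

> **Skew Multicut**
>
> *Input:* Skew network $H$ with at most $k$ distinct source ranks.
>
> *Problem:* Find a cut of minimum capacity.

Let $\mathrm{cut}(H)$ be the optimum. Let $\mathrm{flow}(H)$ and $\mathrm{pack}(H)$ be the maximum values of a fractional and an integral packing of descending paths within the capacities.

A *fractional cut* assigns lengths $x(e)\ge0$ such that every descending path has length at least $1$ and all edges of infinite capacity have length $0$. Its cost is the sum of $c(e)x(e)$ over the remaining edges. By LP duality, the minimum cost equals $\mathrm{flow}(H)$. An optimal fractional cut can be computed in polynomial time, because shortest paths provide a separation oracle.

### 3.1 Basic observations

We may assume that all ranks lie in $[k]$. To achieve this, round each sink rank up to the nearest source rank, discard the sinks for which there is none, and renumber. The descending paths do not change.

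In Linear $k$-Cut, we are given terminals $t_1,\dots,t_k$ and must destroy all paths from $t_i$ to $t_j$ with $j<i$.

**Observation 3.2.** *Linear $k$-Cut is a special case of Skew Multicut with $k$ source ranks. Conversely, the latter reduces to Linear $(k+1)$-Cut with the same cut and flow values.*

*Proof.* For the first claim, make $t_i$ a source of rank $i$ and a sink of rank $i+1$. For the second, add terminals $t_0,\dots,t_k$. Use edges of infinite capacity to join $t_i$ to all sources of rank $i$, and all sinks of rank $j$ to $t_{j-1}$. Every descending path extends to a forbidden path. Every forbidden path visits two consecutive terminals with decreasing indices, and between them it follows a descending path. ∎

### 3.2 Temporal graphs as skew networks

A skew network is *$h$-local* if its edges carry integer times such that every descending path from a source of rank $i$ uses only edges with times in $[i,i+h)$.

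**Observation 3.3.** *Every $\tau$-Cut instance can be transformed in polynomial time into an $h$-local skew network with the same values of cut, flow, and pack.*

*Proof.* Take the static expansion, with capacity $1$ on moving edges and $\infty$ on waiting edges. Each $s_t$ is a source of rank $t$, and each $z_t$ is a sink of rank $t-h$. A path from $s_t$ to $z_{t'}$ is descending exactly if $t'-t\le h$. Hence the moving edges of a descending path form a fast walk, and every fast $s$-$z$-walk arises in this way. Give each edge the time of its tail. ∎

**Lemma 3.4.** *An $h$-local network $H$ has subnetworks $H_b$, $b\in\mathbb Z$, each with at most $h$ source ranks, with the following properties. Every descending path of $H$ is a descending path of some $H_b$. Every edge belongs to at most one $H_b$ with even $b$ and at most one with odd $b$.*

*Proof.* Let $H_b$ contain the sources with ranks in $[bh,(b+1)h)$, all sinks, and the edges with times in $[bh,(b+2)h)$. ∎

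Algorithms only need to consider those $H_b$ that contain a source. The next lemma translates in the opposite direction.

**Lemma 3.5.** *Let $H$ be an acyclic skew network with ranks in $[k]$, integer or infinite capacities, and no path with $d$ edges. For every $h\ge k+2d+1$, there is a $\tau$-Cut instance with bound $h$ and the same cut and flow values. It can be built in time polynomial in the size of $H$, its total finite capacity, and $\log h$.*

*Proof.* Add a vertex $s$ with edges to all sources and a vertex $z$ with edges from all sinks, all of infinite capacity. Then replace $\infty$ by an integer larger than the total finite capacity. Every descending path contains an edge whose capacity was finite, so this affects neither the minimum cut nor the maximum flow.

Replace each edge $e$ by $c(e)$ parallel paths of two edges. Let $\delta(u)<d$ be the number of edges on a longest path of $H$ that ends in $u$. The two edges of each new path receive the times $t$ and $t+1$, where

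- $t=i$ if $e$ leads from $s$ to a source of rank $i$,
- $t=k+2+2\delta(u)$ if $e=(u,v)$ is an edge of $H$, and
- $t=j+h-2$ if $e$ leads from a sink of rank $j$ to $z$.

Times increase along every $s$-$z$-path. A walk that enters $H$ at rank $i$ and leaves it at rank $j$ has lifespan $h+j-i$. It is therefore fast exactly if $j\le i$. ∎

## 4 Approximating Skew Multicut

We label the vertices so that a source of rank $i$ receives a label above $i$ and a sink of rank $j$ receives a label of at most $j$. The label must then decrease somewhere on every descending path.

The label of a vertex is computed from its *profile*, which records, for each distance, the highest source rank within that distance. The labeling rule needs two properties. It must be monotone, so that edges of length $0$ are never cut (Section 4.1). It must also be unlikely to change when all distances grow slightly (Section 4.2).

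Throughout this section, let
$$L=\lceil\log(k+2)\rceil,\qquad \psi(k)=16\ln(L+1)\in O(\log\log k).$$

### 4.1 Profiles and labels

A *profile* is a non-decreasing function $q\colon\mathbb R\to[k+1]$. Its *median* is $q(\tfrac12)$. Fix *radii* $w_0,\dots,w_L\in[\tfrac18,\tfrac38]$. The *window* of $q$ at level $j$ is the interval
$$I_j(q)=\big[\,q(\tfrac12-w_j),\ q(\tfrac12+w_j)\,\big].$$
Every window contains the median.

Level $j$ is *active* for $q$ if $I_j(q)$ contains a multiple of $2^j$. Level $0$ is always active. Level $L$ never is, because $k+1<2^L$.

Let
$$m_j(q)=2^{j+1}\big\lfloor q(\tfrac12)/2^{j+1}\big\rfloor+2^j$$
be the midpoint of the dyadic interval of length $2^{j+1}$ that contains the median.

**Definition 4.1** (Label). Let $j$ be the highest level that is active for $q$. The *label* $\lambda(q)$ is the multiple of $2^j$ in $I_j(q)$ that is closest to $m_j(q)$.

The closest multiple is unique, since $m_j(q)$ is itself a multiple of $2^j$. As the label lies in a window,
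$$q(\tfrac18)\le\lambda(q)\le q(\tfrac78).\tag{1}$$
The window $I_j(q)$ contains the median and a multiple of $2^j$. It therefore contains the median rounded up or rounded down to such a multiple. Both roundings are within $2^j$ of $m_j(q)$, so
$$\lambda(q)\in\{m_j(q)-2^j,\ m_j(q),\ m_j(q)+2^j\}.\tag{2}$$

**Lemma 4.2** (Monotonicity). *For every choice of radii, if $q\le q'$ pointwise, then $\lambda(q)\le\lambda(q')$.*

*Proof.* Let $j$ and $j'$ be the highest active levels for $q$ and $q'$.

Suppose that $j=j'$. The label is then the middle one of three numbers: $m_j$, the smallest multiple of $2^j$ in the window, and the largest such multiple. None of them decreases when we pass from $q$ to $q'$.

Suppose that $j>j'$. Level $j$ is inactive for $q'$, so $I_j(q')\subset(b,b+2^j)$ for some multiple $b$ of $2^j$. The dyadic interval of length $2^{j'+1}$ that contains the median of $q'$ lies within $[b,b+2^j]$. By (2), $\lambda(q')\ge b$. On the other hand, $\lambda(q)$ is a multiple of $2^j$ with
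$$\lambda(q)\le\max I_j(q)\le\max I_j(q')<b+2^j.$$
Hence $\lambda(q)\le b$.

Finally, suppose that $j<j'$. Now $I_{j'}(q)\subset(b,b+2^{j'})$ for some multiple $b$ of $2^{j'}$, and (2) gives $\lambda(q)\le b+2^{j'}$. The label $\lambda(q')$ is a multiple of $2^{j'}$ that is at least $\min I_{j'}(q)>b$. Hence $\lambda(q')\ge b+2^{j'}$. ∎

### 4.2 Random radii

Let $\beta=4\ln(L+1)$ and $w_L=\tfrac18$. Draw $w_0,\dots,w_{L-1}$ independently from $[\tfrac18,\tfrac38]$ with density
$$f(w)=\frac{L+1}{L}\,\beta\, e^{-\beta(w-1/8)}.$$
Integration shows that $f(w)=\beta(\Pr[w_j>w]+1/L)$ on this range. Thus, for every real $a$ and every interval $Z\subset[a,\infty)$ of length $x$,
$$\Pr[w_j\in Z]\le\beta x\,\big(\Pr[w_j>a]+1/L\big).\tag{3}$$

**Lemma 4.3** (Stability). *Let $q$ be a profile, let $x\ge0$, and let $q'(\rho)=q(\rho-x)$. Then $\Pr[\lambda(q)\ne\lambda(q')]\le\psi(k)\,x$.*

*Proof.* Since $\psi(k)\ge8$, we may assume that $x\le\tfrac18$. For an integer $y$, let
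$$d(y)=\inf\{w\ge0: q(\tfrac12-w)\le y\le q(\tfrac12+w)\}$$
be the radius at which $y$ enters the window of $q$. Define $d'(y)$ in the same way for $q'$. The window of radius $w$ of either profile lies in the window of radius $w+x$ of the other. So $d(y)$ and $d'(y)$ differ by at most $x$, or both are infinite.

Let $\bar d=\min(d,d')$. For $j<L$, define
$$a_j=\min\{\bar d(y): 2^j\text{ divides }y\},\qquad b_j=\bar d(m_j(q)),$$
$$Z_j=[a_j,a_j+x]\cup[b_j,b_j+x],$$
where an interval that starts at $\infty$ is empty. These quantities do not depend on the radii, and $b_j\ge a_j$.

Let $J$ be the largest $j<L$ with $w_j>a_j$. It exists because $a_0=0$. With probability $1$, we have $w_j\neq a_j$ for all $j<L$. In that case, all levels above $J$ are inactive for both profiles.

We claim that $\lambda(q)=\lambda(q')$ if, in addition, $w_J\notin Z_J$. First, $w_J>a_J+x$, so $J$ is the highest active level for both profiles. Next, the median $q(\tfrac12-x)$ of $q'$ lies in every window of $q$. In particular, both medians lie in $I_{J+1}(q)$, which contains no multiple of $2^{J+1}$. So $m_J(q)$ and $m_J(q')$ are the same number $m$.

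As $w_J\notin[b_J,b_J+x]$, the number $m$ lies in both of $I_J(q)$ and $I_J(q')$ or in neither. If it lies in both, then both labels equal $m$. Otherwise, the two windows lie on the same side of $m$, because they intersect. The labels then agree by (2). This proves the claim.

Let $p_j$ be the probability that $w_i\le a_i$ for all $i$ with $j<i<L$. By independence, $\Pr[J=j]=p_j\Pr[w_j>a_j]$. Using (3), we obtain
$$\Pr[w_J\in Z_J]\le\sum_{j<L}p_j\Pr[w_j\in Z_j]\le2\beta x\sum_{j<L}\Big(\Pr[J=j]+\frac1L\Big)=4\beta x=\psi(k)\,x.\qquad∎$$

### 4.3 The rounding algorithm

**Theorem 4.4.** *Given a skew network $H$ with at most $k$ source ranks, a randomized polynomial-time algorithm computes a cut of expected capacity at most $\psi(k)\cdot\mathrm{flow}(H)$.*

*Proof.* Assume that all ranks lie in $[k]$. The algorithm has four steps.

1. Compute an optimal fractional cut $x$.
2. For each vertex $v$, let $q_v(\rho)$ be one more than the highest rank of a source whose $x$-distance to $v$ is at most $\rho$. Let $q_v(\rho)=1$ if there is no such source.
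3. Draw the radii once, and use them to compute $\lambda(q_v)$ for all $v$.
4. Return all edges $(u,v)$ with $\lambda(q_v)<\lambda(q_u)$.

If $v$ is a source of rank $i$, then $q_v(\tfrac18)>i$. If $v$ is a sink of rank $j$, then every source of rank at least $j$ has distance at least $1$ to $v$, so $q_v(\tfrac78)\le j$. By (1), every descending path ends with a smaller label than it starts with. The output is therefore a cut.

For an edge $e=(u,v)$, the triangle inequality gives $q_v\ge q'$, where $q'(\rho)=q_u(\rho-x(e))$. By Lemma 4.2, $e$ is returned only if $\lambda(q')\ne\lambda(q_u)$. This never happens if $x(e)=0$. In general, it has probability at most $\psi(k)x(e)$ by Lemma 4.3. Summing over the edges proves the bound. ∎

The output depends only on the position of each radius among polynomially many rational breakpoints. Sampling with polynomially many bits thus suffices, at an arbitrarily small loss in the constant.

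**Corollary 4.5.** *Given a $\tau$-Cut instance, a randomized polynomial-time algorithm computes a solution of expected size at most $2\psi(h)\cdot\mathrm{flow}$.*

*Proof.* Apply Observation 3.3 and Lemma 3.4, run Theorem 4.4 on each $H_b$, and return the union of the cuts. An optimal fractional cut of $H$ restricts to a fractional cut of every $H_b$. Each edge lies in at most two of these networks, so $\sum_b\mathrm{flow}(H_b)\le2\,\mathrm{flow}(H)$. ∎

This proves Result 1. The same proof allows arbitrary non-negative deletion costs and positive integer travel times, because the static expansion remains $h$-local.

## 5 Hardness of Skew Multicut

We first construct networks with a large flow-cut gap (Section 5.1). We then use one of them as a constant-size gadget in a reduction (Section 5.2).

### 5.1 A network with a large gap

Fix an integer $R\ge3$, and let $M=2^R$ and $B=2M^2$. Take the complete ordered $B$-ary tree of height $M$, and let $Y$ be its number of leaves. Leaves have height $0$. We write $y^a$ for the ancestor of a leaf $y$ at height $a$.

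Let $\mathrm{rk}(N)$ be the position of a node $N$ in post-order. A node thus comes after its descendants and before all nodes to its right.

**Definition 5.1** (The network $H_R$). Every internal node $N$ gives a source $s_N$ and a sink $z_N$, both of rank $\mathrm{rk}(N)$. The other vertices are the triples $(r,y,j)$, where $r\in[R]$, $y$ is a leaf, and $j$ is an integer with $-M\le j\le M$. The vertices with fixed $r$ and $y$ form the *rail* $(r,y)$, which belongs to *stage* $r$. The following edges are present whenever both endpoints exist.

- *Rail edges:* $(r,y,j)\to(r,y,j-1)$.
- *Entry edges:* $s_{y^a}\to(r,y,a)$ for $a\in[M]$.
- *Exit edges:* $(r,y,j)\to z_{y^a}$ for $a\in[M]$ and $j\le a-2^r$.
- *Switch edges:* $(r,y',j)\to(r+1,y,2j-a)$, where $y'$ lies to the left of $y$ and their lowest common ancestor has height $a$.

A rail edge in stage $r$ has capacity $2^r$. All other edges have infinite capacity.

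The network is acyclic, since rail edges decrease $j$ and switch edges increase $r$. Its size and its ranks are bounded by $2^{O(R2^R)}$.

The idea is as follows. Paths that enter a rail of stage $r$ at position $a$ must be stopped within $2^r$ steps. A switch doubles the number of steps already taken, and the allowance doubles as well. If a rail is cut in only a few places, however, then paths from many positions are stopped at the same place. The average number of steps then more than doubles. To stay within the allowance for $R$ stages, a cut must pay $\Omega(R)$ times as much as a fractional cut.

**Lemma 5.2.** *The lengths $2^{-r}$ on the rail edges of stage $r$, and $0$ elsewhere, form a fractional cut of $H_R$ of cost $A=2MRY$.*

*Proof.* There are $RY$ rails with $2M$ edges each, and every rail edge contributes $1$ to the cost.

Consider a path from $s_N$ to $z_{N'}$ with $\mathrm{rk}(N')\le\mathrm{rk}(N)$. Along the path, the leaf only moves to the right, and the last leaf is a descendant of $N'$. So every leaf $y$ on the path satisfies $\mathrm{rk}(y)<\mathrm{rk}(N)$. Let $g(y)$ be the least $a$ with $\mathrm{rk}(y^a)\ge\mathrm{rk}(N)$, and define the potential
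$$\Phi(r,y,j)=\frac{g(y)-j}{2^r}.$$

After the entry edge, both $g(y)$ and $j$ equal the height of $N$, so $\Phi=0$. Before the exit edge, we have $N'=y^a$ and $j\le a-2^r$ for some $a$. The ancestors of $y$ below $N'$ have rank less than $\mathrm{rk}(N)$. Hence $g(y)\ge a$ and $\Phi\ge1$.

A rail edge increases $\Phi$ by exactly its length. It remains to show that a switch edge $(r,y',j)\to(r+1,y,2j-a)$ on the path does not increase $\Phi$. The ancestors of $y'$ below height $a$ precede $y$ in post-order, so they precede $N$. Hence $g(y')\ge a$. The two leaves have the same ancestors from height $a$ upwards, so $g(y)\le g(y')$. It follows that
$$\frac{g(y)+a-2j}{2^{r+1}}\le\frac{g(y')-j}{2^r}.\qquad∎$$

**Lemma 5.3.** $\mathrm{cut}(H_R)\ge\frac{R-2}{20}\,A$.

*Proof.* Let $C$ be a cut of finite capacity. It contains only rail edges. For $a\in[M]$, let $T_r(y,a)$ be the least $j$ such that some source of rank at least $\mathrm{rk}(y^a)$ reaches $(r,y,j)$ in $H_R-C$. This value is non-decreasing in $a$. The entry and exit edges give
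$$a-2^r<T_r(y,a)\le a.\tag{4}$$

By (4), a rail edge leaves the vertex $(r,y,T_r(y,a))$. By minimality, this edge belongs to $C$. So if $T_r(y,\cdot)$ takes $n_r(y)$ distinct values, then
$$c(C)\ge\sum_y\sum_r2^r\,n_r(y).\tag{5}$$

Let $r<R$, and let $y'$ lie to the left of $y$, with lowest common ancestor at height $a$. By (4), the number $2T_r(y',a)-a$ lies between $-M$ and $M$. The corresponding switch edge thus exists, and
$$T_{r+1}(y,a)\le2T_r(y',a)-a.\tag{6}$$
We first show that, for most leaves, $y'$ can be replaced by $y$.

**Claim 5.3.1.** *At least half of the leaves $y$ satisfy $T_{r+1}(y,a)\le2T_r(y,a)-a$ for all $r<R$ and $a\in[M]$.*

Fix $r<R$ and a node of height $a$. Assign to each of its children the minimum of $T_r(y,a)$ over the leaves $y$ in the subtree of that child. Call a child *$r$-exceptional* if its value is smaller than the values of all its left siblings; this includes the first child. By (4), there are only $2^r$ possible values, so at most $2^r$ of the $B$ children are $r$-exceptional.

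Call a leaf $y$ *good* if none of $y^0,\dots,y^{M-1}$ is $r$-exceptional for any $r<R$. The fraction of leaves that are not good is at most
$$M\sum_{r<R}\frac{2^r}{B}<\frac{M^2}{B}=\frac12.$$
If $y$ is good, then for all $r<R$ and $a\in[M]$, the subtree of some left sibling of $y^{a-1}$ contains a leaf $y'$ with $T_r(y',a)\le T_r(y,a)$. The claim follows from (6).

**Claim 5.3.2.** *Every good leaf $y$ satisfies $\sum_{r<R}2^rn_r(y)\ge(R-1)^2M/5$.*

We drop $y$ from the notation and define
$$u_r=\frac1{2^rM}\sum_{a=1}^M\big(a-T_r(a)\big).$$
By (4), $0\le u_r<1$.

Fix $r<R$. The function $T_r$ splits $[M]$ into $n_r$ maximal intervals on which it is constant. Let $a^+$ be the right end of the interval that contains $a$. By monotonicity and the inequality of Claim 5.3.1,
$$T_{r+1}(a)\le T_{r+1}(a^+)\le2T_r(a^+)-a^+=2T_r(a)-a^+.$$
This is equivalent to
$$a-T_{r+1}(a)\ge2\big(a-T_r(a)\big)+(a^+-a).$$

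An interval of size $\ell$ contributes $\ell(\ell-1)/2$ to $\sum_a(a^+-a)$. By convexity, this sum is at least $M^2/(2n_r)-M/2$. Therefore
$$u_{r+1}-u_r\ge\frac{M}{2^{r+2}\,n_r}-\frac1{2^{r+2}}.$$
We sum over $r=1,\dots,R-1$. The left sides add up to less than $1$, and the subtracted terms add up to less than $\tfrac14$. Hence $\sum_{r<R}1/(2^rn_r)<5/M$. The claim now follows from the Cauchy–Schwarz inequality.

Together with (5), the two claims give
$$c(C)\ge\frac{(R-1)^2MY}{10}=\frac{(R-1)^2}{20R}\,A\ge\frac{R-2}{20}\,A.\qquad∎$$

**Theorem 5.4.** *For every large $k$, there is an acyclic skew network with at most $k$ source ranks and $\mathrm{cut}/\mathrm{flow}\ge(\tfrac1{20}-o(1))\log\log k$. For every large $h$, there is a $\tau$-Cut instance with bound $h$ and $\mathrm{cut}/\mathrm{flow}\ge(\tfrac1{20}-o(1))\log\log h$.*

*Proof.* By Lemmas 5.2 and 5.3, the ratio in $H_R$ is at least $(R-2)/20$. The number of ranks, and the lower bound on $h$ required by Lemma 3.5, are both $2^{O(R2^R)}$. We can thus take $R=(1-o(1))\log\log k$ and $R=(1-o(1))\log\log h$, respectively. ∎

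With Observation 3.2, this proves Result 2.

### 5.2 Reduction from DAG Vertex Deletion

We take one copy of $H_R$ for every vertex of a DAG $\Gamma$. A path that advances along a rail is forced to advance in $\Gamma$ as well. In the YES case, a cut can then imitate the fractional cut. In the NO case, it must cut at least half of the copies integrally.

**Theorem 5.5.** *Assume UGC. For every large fixed $k$, it is NP-hard to approximate Skew Multicut within $(\tfrac1{80}-o(1))\log\log k$, even on acyclic networks. For every large fixed $h$, it is NP-hard to approximate $\tau$-Cut within $(\tfrac1{80}-o(1))\log\log h$.*

*Proof.* Fix $R$. Obtain $H'$ from $H_R$ by subdividing each rail edge of stage $r$ into $M/2^r$ edges of capacity $2^r$. We call these edges *gates* and let $p$ be their number. The gates have total capacity $MA$, and $\mathrm{cut}(H')=\mathrm{cut}(H_R)$. By Lemma 5.2, every descending path contains at least $M$ gates.

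Let $\Gamma$ be an $n$-vertex instance from Proposition 2.1, with parameters $M$ and $\varepsilon=1/(p\,2^{p+1})\le1/M$. We build a network $H^*$ as follows. It has the sources and sinks of $H'$. For every other vertex $v$ of $H'$ and every $g\in V(\Gamma)$, it has a vertex $(v,g)$. If $v$ is a source or sink, we read $(v,g)$ as $v$. For every $g\in V(\Gamma)$, we add the following.

- For each edge $(u,v)$ of infinite capacity, we add an edge $(u,g)\to(v,g)$ of infinite capacity.
- For each gate $e=(u,v)$, we add a vertex $(e,g)$ and an edge $(u,g)\to(e,g)$ of capacity $c(e)$. We call this edge the *$g$-copy* of $e$. For all $(g,g')\in E(\Gamma)$, we also add an edge $(e,g)\to(v,g')$ of infinite capacity.

Every descending path of $H^*$ projects to a descending path of $H'$. The indices of its gate copies form a path in $\Gamma$.

*YES case.* Let $X$ be a set of at most $2n/M$ vertices that meets every $M$-vertex path of $\Gamma$. The $g$-copies of all gates with $g\in X$ form a cut. Its capacity is $|X|\cdot MA\le2An$.

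*NO case.* Suppose that $H^*$ has a cut $C$ of capacity less than $\tfrac n2\,\mathrm{cut}(H')$. Let $C_g$ be the set of gates whose $g$-copy belongs to $C$. More than half of the vertices $g$ satisfy $c(C_g)<\mathrm{cut}(H')$. There are $2^p$ sets of gates. So there are a set $S$ with $c(S)<\mathrm{cut}(H')$ and a set $U$ of at least $n/2^{p+1}=p\varepsilon n$ vertices such that $C_g=S$ for all $g\in U$.

The set $U$ contains a path $g_1,\dots,g_{p+1}$ of $\Gamma$. Otherwise, group the vertices of $U$ by the length of the longest path in $\Gamma[U]$ that ends in them. This splits $U$ into at most $p$ independent sets. One of them has size at least $\varepsilon n$, which is impossible in the NO case.

Since $S$ is not a cut, some descending path of $H'$ avoids it. This path has at most $p$ gates. We lift it to $H^*$ by using the $g_i$-copy of its $i$-th gate. The lifted path is descending and avoids $C$, a contradiction. By Lemma 5.3, we conclude that $\mathrm{cut}(H^*)\ge\frac{R-2}{40}An$.

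The bounds in the two cases differ by a factor of $(R-2)/80$. The network $H^*$ is acyclic and has polynomial size. Its ranks, finite capacities, and path lengths are bounded by $2^{O(R2^R)}$, independently of $\Gamma$. Choosing $R$ as in Theorem 5.4 proves the first statement, and Lemma 3.5 gives the second. ∎

With Observation 3.2, this proves Result 3.

## 6 Disjoint Walks and Schedule Completion

Since $\mathrm{pack}\le\mathrm{flow}$, Theorem 5.4 shows that Menger's theorem for fast TED walks does not hold up to any constant factor. It does hold up to a logarithmic factor. The proof uses the known halving recursion for Linear $k$-Cut; we only add that the subproblems at each depth yield disjoint paths.

**Proposition 6.1.** *Given an $h$-local network with integer or infinite capacities, we can compute in polynomial time an integral packing of $\nu$ descending paths and a cut of capacity at most $2(\lfloor\log h\rfloor+1)\,\nu$. For any such network with at most $k$ source ranks, local or not, the same holds with the factor $\lfloor\log k\rfloor+1$.*

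*Proof.* We start with the second statement. Let the ranks lie in $[k]$, and let $\theta$ be the middle rank. Compute a maximum integral flow and a minimum cut $X$ between the sources of rank at least $\theta$ and the sinks of rank at most $\theta$. All paths of this flow are descending. Let $U$ be the set of vertices that these sources reach in $H-X$.

Consider a descending path in $H-X$. If it meets $U$, it stays in $U$, so its sink has rank above $\theta$. Its source then has rank above $\theta$ as well, and the entire path lies in $U$. If the path avoids $U$, both of its ranks are below $\theta$. We therefore recurse in $H-X$ on $U$ with the ranks above $\theta$, and on the complement of $U$ with the ranks below $\theta$.

The union of all sets $X$ is a cut. The recursion has at most $\lfloor\log k\rfloor+1$ depths, and subproblems of equal depth are vertex disjoint. We return the flows at the depth with the largest total value.

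For an $h$-local network, apply this to each $H_b$ from Lemma 3.4. Return the union of the cuts, together with the packings for all even $b$ or for all odd $b$, whichever total is larger. ∎

In lifespan-constrained TEDSC, we are given an $n$-vertex graph $G$ whose edges are available at all time steps, a set $D$ of temporal edges called *demands*, and a bound $h\ge1$. Let $\mathrm{OPT}$ be the least number of fast TED walks that cover $D$. One walk per demand always suffices, and we say that a schedule $S$ *saves* $|D|-|S|$ walks. The $(2-1/h)$-approximation of Döring, Mohrin, and Skretas (2026) guarantees no savings if $(2-1/h)\,\mathrm{OPT}\ge|D|$.

**Corollary 6.2.** *A schedule that saves at least $(|D|-\mathrm{OPT})/(4\lfloor\log h\rfloor+4)$ walks can be computed in polynomial time.*

*Proof.* We use the compressed static expansion of Döring, Mohrin, and Skretas (2026, Section 4.2), which has polynomial size. In it, every demand-free period of at least $(n-1)|D|$ steps is replaced by edges of infinite capacity that record reachability in $G$. Up to $|D|$ paths on these edges can be expanded into TED walks by letting them move one at a time. Moving edges have capacity $1$, and waiting edges have infinite capacity.

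For each demand $(u,v,t)$, delete its moving edge. Add a source of rank $t$ with an edge to $v_{t+1}$, and a sink of rank $t+1-h$ with an edge from $u_t$. Both new edges have capacity $1$ and time $t$. All other edges have the time of their tail. This network is $h$-local, and its descending paths correspond to the ways of joining two demands into one fast walk that uses no further demand.

In an optimal schedule, the parts between consecutive demands of a walk form a packing of $|D|-\mathrm{OPT}$ descending paths. Proposition 6.1 thus finds a packing of $\nu\ge(|D|-\mathrm{OPT})/(2\lfloor\log h\rfloor+2)$ paths.

These paths link the demands into disjoint chains. Keep every second link of each chain, starting with the first. This yields at least $\nu/2$ fast TED walks that cover two demands each. Cover every remaining demand by a walk with a single edge. ∎

Together with Observation 3.3, these two statements prove Result 4.

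## 7 Conclusion

A lifespan bound $h$ weakens the max-flow min-cut theorem for fractional temporal flows by a factor of $\Theta(\log\log h)$ in the worst case. Under UGC, this is also the best approximation ratio for the cut, and the best ratio for Skew Multicut and Linear $k$-Cut is $\Theta(\log\log k)$.

We have not determined the factor for integral routings. The worst-case ratio between the cut and the number of fast TED walks lies between $\Omega(\log\log h)$ and $O(\log h)$. A better constructive upper bound would also improve Corollary 6.2.

Two further questions remain. The first is whether Theorem 5.5 holds without UGC, which we use only through Proposition 2.1. The second concerns real rail networks, which are much simpler than the networks $H_R$: is the flow-cut gap bounded by a constant when the underlying graph is planar or has bounded treewidth?
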